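# Existence of Solution and Iterative Algorithm for a System of Variational Inclusions with Small Parameters and a Regular, Cyclically Monotone $\eta$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a cyclic system of $m$ variational inclusions in a Hilbert space, with Lipschitz data and a common maximal $\eta$-monotone operator, where $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz continuous. When $\tau>\delta$, the usual contraction conditions keep the parameters $\rho_i$ away from zero. We remove this restriction when $\eta$ is strongly $m$-cyclically monotone, its derivative in the first variable is bounded with modulus of continuity $o(\sqrt t)$, and the weighted mean of the single-valued terms is strongly $\eta$-monotone near the diagonal. For sufficiently small parameters the system then has a unique solution, and an explicit algorithm converges to it linearly. The cyclic condition holds if $\tau\cos(\pi/m)<\delta$, that is, if $\tau<2\delta$ for three inclusions. For gradient kernels it holds for every $\tau/\delta$. Infinite-dimensional examples without solutions show that neither the constant $\cos(\pi/m)$ nor the modulus $o(\sqrt t)$ can be improved.

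**Keywords:** System of variational inclusions; Maximal $\eta$-monotone operator; Cyclic monotonicity; Iterative algorithm; Convergence criteria

## 1. Introduction

The resolvent method for variational inclusions of Hassouni and Moudafi [1] was extended to maximal $\eta$-monotone operators by Huang and Fang [2]. It has since been applied to many systems; see for example [3–5]. Zahoor [6, Theorem 4.1] proved existence and convergence for a cyclic system of three inclusions. That proof bounds each resolvent by its Lipschitz constant $\tau/\delta$ and compensates with a contractive forward step. If $\tau>\delta$, this is impossible for small parameters.

Recent criteria based on angles, scaled relative graphs and quadratic constraints [7,8] go beyond products of Lipschitz constants. However, Theorem 5.3 below shows that no criterion which uses $\eta$ only through constants $\delta<\tau$ can cover all small parameters, even for the simplest data. The theory of monotone pairs [9,10] treats $\eta(u,v)=\psi(u)-\psi(v)$. Its splitting theorems require the single-valued part to be monotone with respect to the same $\psi$, which the cyclic coupling need not be when $\psi$ is nonlinear. Cycles with a vanishing parameter were studied for nonexpansive operators by Baillon, Combettes and Cominetti [11], but our resolvents need not be nonexpansive.

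We use the fact that the same operator occurs in every inclusion. If $\eta$ is strongly cyclically monotone, this keeps the components of an approximate solution close together. If $\eta$ is also regular, and the mean of the single-valued terms is strongly $\eta$-monotone near the diagonal, the system becomes strongly monotone in a suitable sense on such configurations. Theorem 4.1(b) then gives existence, uniqueness and linear convergence for small parameters. Part (a) is the standard contraction case, included so that the theorem covers every system treated in [6]. A different algorithm is needed, since that of [6] can diverge in the new range. Section 5 shows that the thresholds imposed on $\eta$ are sharp.

## 2. Preliminaries and Basic Results

Throughout, $H$ is a real Hilbert space, $m\ge2$, and indices are read modulo $m$. For $x\in H^m$ and $v\in H$, put
$$\|x\|=\max_i\|x_i\|,\qquad \operatorname{osc}x=\max_{i,j}\|x_i-x_j\|,\qquad \hat v=(v,\dots,v).$$
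A *kernel* is a mapping $\xi:H\times H\to H$. We write $\xi^\circ(u,v)=\frac12[\xi(u,v)-\xi(v,u)]$.

**Definition 2.1 ([2]).** A kernel $\eta$ is **$\delta$-strongly monotone** and **$\tau$-Lipschitz continuous**, where $\delta,\tau>0$, if
$$\langle u-v,\eta(u,v)\rangle\ge\delta\|u-v\|^2,\qquad \|\eta(u,v)\|\le\tau\|u-v\|,\qquad\forall u,v\in H.$$
A mapping $M:H\to2^H$ is **maximal $\eta$-monotone** if $\langle p-q,\eta(u,v)\rangle\ge0$ whenever $p\in M(u)$ and $q\in M(v)$, and $(I+sM)(H)=H$ for all $s>0$.

**Definition 2.2.** A kernel $\xi$ is said to be

(i) **strongly $m$-cyclically monotone**, if there is $c>0$ such that
$$\sum_{i=1}^m\langle x_i-x_{i+1},\xi^\circ(x_i,x_m)\rangle\ge c\,(\operatorname{osc}x)^2,\qquad\forall x\in H^m;\tag{2.1}$$

(ii) **regular**, if $\xi(v,v)=0$ for all $v$, the Fréchet derivative $\partial_1\xi$ in the first variable exists and is bounded by a constant $\Lambda$, and on every bounded subset of $H\times H$ the modulus of continuity of $\partial_1\xi$ is $o(\sqrt t)$ as $t\to0$.

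Part (i) adapts the cyclic monotonicity of Rockafellar [12] to kernels. By shifting indices, $x_m$ in (2.1) may be replaced by any $x_j$. The modulus condition in (ii) holds if $\partial_1\xi$ is Hölder continuous with exponent greater than $1/2$.

**Definition 2.3.** A mapping $K:H^m\to H$ is **diagonally $\xi$-monotone** if there are $\alpha,r>0$ such that
$$\langle K(y+\hat d)-K(y),\xi(y_m+d,y_m)\rangle\ge\alpha\|d\|^2\qquad\text{whenever } d\in H,\ \operatorname{osc}y\le r.\tag{2.2}$$

Let $N_i:H^m\to H$, $g:H\to H$, $M:H\to2^H$ and $\rho_1,\dots,\rho_m>0$ be given. Our problem is to find $u\in H^m$ such that
$$0\in g(u_i)-g(u_{i+1})+\rho_i\big[N_i(u)+M(g(u_i))\big],\qquad i=1,\dots,m.\tag{2.3}$$
Put $\rho=\sum_i\rho_i$ and $\lambda_i=\rho_i/\rho$. The associated single inclusion is
$$0\in\sum_i\lambda_iN_i(\hat v)+M(g(v)).\tag{2.4}$$
We work under the following assumption.

**(H)** The kernel $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz continuous, $M$ is maximal $\eta$-monotone, $g$ is a bijection with Lipschitz inverse, and each mapping
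$$K_i(x):=N_i(g^{-1}x_1,\dots,g^{-1}x_m)$$
is $L$-Lipschitz continuous.

We write $\bar K=\sum_i\lambda_iK_i$.

**Remark 2.4.** The system of [6] is the case $m=3$, $N_i(u)=N_i(u_i,u_{i+1})$. There the $N_i$ are Lipschitz, and $g$ is $\sigma$-strongly monotone and Lipschitz. Hence $g$ is bijective, $g^{-1}$ is $1/\sigma$-Lipschitz, and (H) holds.

**Lemma 2.5 ([2]).** *Under (H), $J_s=(I+sM)^{-1}$ is single-valued and $\tau/\delta$-Lipschitz continuous for every $s>0$.*

**Lemma 2.6.** *A $\delta$-strongly monotone, $\tau$-Lipschitz continuous kernel $\eta$ is strongly $m$-cyclically monotone in each of the following cases:*

*(i) $\tau\cos(\pi/m)<\delta$;*

*(ii) $\eta(u,v)=\nabla f(u)-\nabla f(v)$ for some differentiable $f:H\to\mathbb R$.*

**Proof.** (i) The kernel $\eta^\circ$ has the same constants as $\eta$. With $a_i=\|x_i-x_m\|$, the sum in (2.1) is at least
$$\delta\sum_{i=1}^{m-1}a_i^2-\tau\sum_{i=1}^{m-2}a_ia_{i+1}\ge\Big(\delta-\tau\cos\frac\pi m\Big)\sum_{i=1}^{m-1}a_i^2,$$
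because the adjacency matrix of a path with $m-1$ vertices has largest eigenvalue $2\cos(\pi/m)$. Finally, $(\operatorname{osc}x)^2\le2\sum a_i^2$.

(ii) Strong convexity gives
$$\langle x_i-x_{i+1},\nabla f(x_i)\rangle\ge f(x_i)-f(x_{i+1})+\tfrac\delta2\|x_i-x_{i+1}\|^2.$$
Summing and using $\sum_i(x_i-x_{i+1})=0$, we obtain (2.1) with $c=\delta/(2m)$. ∎

The angle $\pi/m$ is familiar from Asplund's work on linear cyclically monotone operators [13] and from the secant condition for cyclic feedback [14].

**Lemma 2.7.** *Let $\eta$ be as in (H). A mapping $K:H^m\to H$ is diagonally $\eta$-monotone in each of the following cases:*

*(i) for some $s>0$ and some $i$, the mapping $x\mapsto x_{i+1}-sK(x)$ is $q$-Lipschitz with $q<\delta/\tau$;*

*(ii) $K$ has a uniformly continuous derivative, and $\langle K(\hat u)-K(\hat v),\eta(u,v)\rangle\ge\alpha_0\|u-v\|^2$ for all $u,v$ and some $\alpha_0>0$.*

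**Proof.** (i) Pair $d-s[K(y+\hat d)-K(y)]$, whose norm is at most $q\|d\|$, with $\eta(y_m+d,y_m)$. This gives (2.2) with $\alpha=(\delta-q\tau)/s$.

(ii) Let $\omega_K$ be the modulus of continuity of the derivative. Replacing $y$ by $\hat y_m$ changes $K(y+\hat d)-K(y)$ by at most $\omega_K(r)\|d\|$. Choose $r$ with $\tau\omega_K(r)\le\alpha_0/2$. ∎

## 3. Iterative Algorithms

Assume (H). With each $z\in H^m$ we associate
$$x_i=J_{\rho_i}(z_i),\qquad p_i=(z_i-x_i)/\rho_i\in M(x_i).\tag{3.1}$$
Define
$$(Tz)_i=x_{i+1}-\rho_iK_i(x),\qquad \Phi_t=I-tT\quad(0\le t\le1),\qquad\Phi=\Phi_1.$$
By Lemma 2.5, $T$ is $\ell$-Lipschitz with $\ell=(1+\rho L)\tau/\delta$. Writing $F_i(x)=x_i-x_{i+1}+\rho_iK_i(x)$, we have
$$(\Phi_tz)_i=\rho_ip_i+(1-t)x_i+tF_i(x).\tag{3.2}$$
Thus $\Phi$ is a version of Robinson's normal map [15].

**Lemma 3.1.** *A point $u\in H^m$ solves (2.3) if and only if $g(u_i)=J_{\rho_i}(z_i)$, $i=1,\dots,m$, for some zero $z$ of $\Phi$.*

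**Proof.** If $\Phi z=0$, then (3.2) gives (2.3). Conversely, let $u$ solve (2.3), and put $x_i=g(u_i)$ and $z_i=x_{i+1}-\rho_iK_i(x)$. Then $z_i\in x_i+\rho_iM(x_i)$, so $x_i=J_{\rho_i}(z_i)$ and $z=Tz$. ∎

The following algorithm is a damped, finite form of the method of continuity. Nested iterations of this kind were used for monotone equations by Gaponenko [16]; compare also the homotopy argument in [8].

**Iterative Algorithm 3.2.** Choose $a\in H$ and $b\in M(a)$, for instance $a=J_1(0)$ and $b=-a$. Choose an integer $\nu\ge1$, and put
$$\theta=\frac{2^{-\nu}}{1+\ell},\qquad t_k=(1+\rho)\Big[1-\Big(\frac{\rho}{1+\rho}\Big)^{k/\nu}\Big],\quad k=0,\dots,\nu,$$
so that $t_0=0$ and $t_\nu=1$. For $z,f\in H^m$, define $S_0(z,f)=f$ and, for $0\le k<\nu$,
$$W_k(z,f)=S_k\big(z,\ f+(t_{k+1}-t_k)Tz\big),\qquad S_{k+1}(z,f)=W_k\big(W_k(z,f),f\big).$$
Starting from $z^0_i=a+\rho_ib$, compute
$$z^{n+1}=S_\nu\big(z^n,(1-\theta)\Phi z^n\big),\qquad u_i^n=g^{-1}\big(J_{\rho_i}(z_i^n)\big),\qquad n=0,1,2,\dots$$

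Each step uses fewer than $2^{\nu+1}$ evaluations of $T$. Only $N_i$, $g^{-1}$ and the resolvents $J_{\rho_i}$ are evaluated.

## 4. Convergence Criteria

**Theorem 4.1.** *Assume (H). Let $b\in M(a)$, and let $R>0$ satisfy $\|b\|+\|K_i(\hat a)\|\le R$ for all $i$. Suppose that one of the following conditions holds.*

*(a) Each mapping $x\mapsto x_{i+1}-\rho_iK_i(x)$ has Lipschitz constant less than $\delta/\tau$.*

*(b) There are a regular, strongly $m$-cyclically monotone kernel $\xi$ and a number $\varepsilon\ge0$ such that $\bar K$ is diagonally $\xi$-monotone with constants $\alpha,r$, and*
$$\|\eta(u,v)-\xi(u,v)\|\le\varepsilon\|u-v\|\quad\forall u,v\in H,\qquad\quad \varepsilon^2/\rho_*\le\rho\le\rho_*.\tag{4.1}$$
*Here $\rho_*\in(0,1]$ is a constant, fixed in the proof, which depends only on $m,\delta,\tau,L,\xi,\alpha,r,a,R$.*

*Then (2.3) has exactly one solution $u$. There are $\nu_0$ and $C$ such that, for every $\nu\ge\nu_0$, Iterative Algorithm 3.2 started from $(a,b)$ satisfies*
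$$\|u^n-u\|\le C(1-3\theta/4)^n.$$
*In case (b), $C$ is independent of $\rho$, and $\nu_0=O(\log(1+1/\rho))$. With $\nu=\nu_0$, each halving of the error bound then costs a number of evaluations of $T$ that is polynomial in $1/\rho$.*

When $\xi=\eta$, we have $\varepsilon=0$, and (4.1) puts no lower bound on the parameters.

**Proof.** Let
$$Z=\{z\in H^m:\|\Phi z\|\le2R\rho\}.$$
Since $(\Phi z^0)_i=\rho_i(b+K_i(\hat a))$, we have $\|\Phi z^0\|\le R\rho$. The main task is to find $\kappa$ such that
$$(1-t+\rho)\|z-z'\|\le\kappa\|\Phi_tz-\Phi_tz'\|,\qquad z,z'\in Z,\quad 0\le t\le1.\tag{4.2}$$
In case (a), $T$ is a contraction with some constant $q<1$, and $\kappa=(1+\rho)/(1-q)$ works.

Steps 1–4 treat case (b). In them, $C$ denotes constants depending only on the quantities listed in (b), and we decrease $\rho_*$ finitely many times. Note that $\varepsilon\le\sqrt{\rho_*\rho}\le\min\{\rho_*,\sqrt\rho\}$.

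*Step 1: the components stay close together.* Let $z\in Z$, take $x,p$ from (3.1), and put $X=\|x-\hat a\|$. By (3.2),
$$\rho_ip_i=q_i-(x_i-x_{i+1}),\qquad q_i:=(\Phi z)_i-\rho_iK_i(x),\qquad\|q_i\|\le\rho(3R+LX).$$
All the pairs $(x_i,p_i)$ lie in the graph of $M$. Since $\eta^\circ$ is antisymmetric,
$$0\le\sum_{i,j}\rho_i\rho_j\langle p_i-p_j,\eta^\circ(x_i,x_j)\rangle=2\sum_j\rho_j\sum_i\langle\rho_ip_i,\eta^\circ(x_i,x_j)\rangle.$$
By (4.1), $\eta$ satisfies (2.1) with constant $c-m\varepsilon$, which is at least $c/2$ for small $\rho_*$. Hence
$$\frac c2(\operatorname{osc}x)^2\le\sum_{i,j}\lambda_j\langle q_i,\eta^\circ(x_i,x_j)\rangle\le m\tau\rho(3R+LX)\operatorname{osc}x.\tag{4.3}$$
It follows that
$$\operatorname{osc}x\le C\rho(1+X),\qquad\|\rho_i(p_i-b)\|\le C\rho(1+X).\tag{4.4}$$

*Step 2: the components are bounded.* Put $e=\xi(x_m,a)$. Then $\|e\|\le\Lambda X$ and
$$\|\eta(x_i,a)-e\|\le\varepsilon X+\Lambda\operatorname{osc}x\le C\sqrt\rho\,(1+X).$$
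We also have
$$\sum_i\langle\rho_i(p_i-b),\eta(x_i,a)\rangle\ge0,\qquad\sum_i\rho_ip_i=\sum_i(\Phi z)_i-\rho\bar K(x).$$
Replace $\eta(x_i,a)$ by $e$, estimate the error by (4.4), and divide by $\rho$. This gives
$$\langle\bar K(x),e\rangle\le CX+C\sqrt\rho\,(1+X)^2.$$
On the other hand, (2.2) at $y=\hat a$ yields
$$\langle\bar K(x),e\rangle\ge\alpha\|x_m-a\|^2-(R+L\operatorname{osc}x)\Lambda X.$$
Since $X\le\|x_m-a\|+\operatorname{osc}x$, we get $X^2\le CX+C\sqrt\rho\,(1+X)^2$. For small $\rho_*$ this bounds $X$. Thus there is a constant $C_0$, fixed from now on, such that
$$\|x-\hat a\|\le C_0,\qquad\operatorname{osc}x\le C_0\rho\qquad\text{for all }z\in Z.\tag{4.5}$$

*Step 3: strong monotonicity on $Z$.* Let $z,z'\in Z$ correspond to $(x,p)$ and $(y,p')$ under (3.1). Put
$$d=x-y,\qquad s=\operatorname{osc}d,\qquad E=\sqrt\rho\,\|d\|,\qquad e_i=\eta(x_i,y_i).$$
By (4.5), $\|d\|\le2C_0$ and $s\le2C_0\rho$. We claim that
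$$\sum_i\langle F_i(x)-F_i(y),e_i\rangle\ge\frac{\alpha\rho}2\|d\|^2.\tag{4.6}$$

Now let $e=\xi(x_m,y_m)$ and $A=\partial_1\xi(y_m,y_m)$. Let $\omega$ be the modulus of continuity of $\partial_1\xi$, for the maximum norm, on the product of two balls of radius $3C_0$ about $a$. Integration along segments, with $\xi(v,v)=0$, gives
$$\|\xi(y_i+d_i,y_i)-\xi(y_m+d_i,y_m)\|\le\omega(C_0\rho)\|d\|,$$
$$\|\xi(y_m+d_i,y_m)-e-A(d_i-d_m)\|\le\omega(\|d\|)\,s.$$
A modulus of continuity on a convex set is subadditive, so
$$\omega(\|d\|)\,s\le\omega(\sqrt\rho)\big(1+\|d\|/\sqrt\rho\big)s\le\omega(\sqrt\rho)(s+2C_0E).$$
Together with $\varepsilon\|d\|\le\sqrt{\rho_*}\,E$, these estimates imply
$$\|e_i-e-A(d_i-d_m)\|\le\varepsilon_1(s+E),\tag{4.7}$$
where
$$\varepsilon_1=\sqrt{\rho_*}+\frac{\omega(C_0\rho)}{\sqrt\rho}+(1+2C_0)\,\omega(\sqrt\rho).$$
Because $\omega(t)=o(\sqrt t)$, we have $\varepsilon_1\to0$ as $\rho_*\to0$, uniformly in $\rho\le\rho_*$. We may assume $\varepsilon_1\le1$ and $C_0\rho_*\le r$.

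Continuity of $\partial_1\xi$ and $\xi(v,v)=0$ give $\xi^\circ(y_m+tw,y_m)=tAw+o(t)$. Applying (2.1) to the points $y_m+t(d_i-d_m)$ and letting $t\to0$, we find
$$\sum_i\langle d_i-d_{i+1},A(d_i-d_m)\rangle\ge cs^2.$$
Since $\sum_i(d_i-d_{i+1})=0$, (4.7) shows that
$$\sum_i\langle d_i-d_{i+1},e_i\rangle=\sum_i\langle d_i-d_{i+1},e_i-e\rangle\ge cs^2-m\varepsilon_1s(s+E).\tag{4.8}$$

Next, $\|x-(y+\hat d_m)\|\le s$ and $\|d_m\|^2\ge\|d\|^2-2s\|d\|$. So (2.2) gives
$$\langle\bar K(x)-\bar K(y),e\rangle\ge\alpha\|d\|^2-Cs\|d\|.$$
By (4.7), $\|e_i-e\|\le C(s+E)$. Therefore
$$\sum_i\rho_i\langle K_i(x)-K_i(y),e_i\rangle\ge\alpha E^2-C\sqrt\rho\,E(s+E).\tag{4.9}$$
Adding (4.8) and (4.9), we see that the left side of (4.6) is at least
$$cs^2+\alpha E^2-C(\varepsilon_1+\sqrt\rho)(s^2+E^2).$$
This proves (4.6) for small $\rho_*$, which is now fixed.

*Step 4: proof of (4.2).* Put $\Delta=\Phi_tz-\Phi_tz'$. By (3.2), (4.6) and $\langle p_i-p_i',e_i\rangle\ge0$,
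$$m\tau\|\Delta\|\,\|d\|\ge\sum_i\langle\Delta_i,e_i\rangle\ge\big[(1-t)\delta+t\alpha\rho/2\big]\|d\|^2.$$
As $\rho\le1$, we have $1-t+t\rho\ge(1-t+\rho)/2$. Hence $(1-t+\rho)\|d\|\le C\|\Delta\|$. Also,
$$\|z-z'\|\le\|\Delta\|+\|Tz-Tz'\|\le\|\Delta\|+(1+L)\|d\|.$$
Thus (4.2) holds with $\kappa$ independent of $\rho$.

*Step 5: the inner recursion.* From here on we treat both cases together. Let
$$\nu\ge\nu_0:=\lceil5\kappa\ell\log(1+1/\rho)\rceil.$$
The definition of $t_k$ gives $t_{k+1}-t_k\le(1-t_k+\rho)\log(1+1/\rho)/\nu$. By (4.2),
$$(t_{k+1}-t_k)\|Tz-Tw\|\le\tfrac15\|\Phi_{t_k}z-\Phi_{t_k}w\|,\qquad z,w\in Z.\tag{4.10}$$
We prove the following statement by induction on $k$.

> If $\|\Phi_{t_k}z-f\|\le\beta$ and the closed ball $B(z,2^k\beta)$ lies in $Z$, then $w=S_k(z,f)$ lies in this ball and $\|\Phi_{t_k}w-f\|\le\beta/4$.

For $k=0$ this is clear. Assume it for $k$, and let $\|\Phi_{t_{k+1}}z-f\|\le\beta$ and $B(z,2^{k+1}\beta)\subset Z$. Put $f'=f+(t_{k+1}-t_k)Tz$, so that $\Phi_{t_k}z-f'=\Phi_{t_{k+1}}z-f$. By the induction hypothesis, $w=W_k(z,f)$ satisfies $\|w-z\|\le2^k\beta$ and $\|\Phi_{t_k}w-f'\|\le\beta/4$. Then (4.10) gives
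$$\|\Phi_{t_{k+1}}w-f\|\le\|\Phi_{t_k}w-f'\|+(t_{k+1}-t_k)\|Tz-Tw\|\le\frac\beta4+\frac15\cdot\frac{5\beta}4=\frac\beta2.$$
The ball $B(w,2^k\beta/2)$ lies in $B(z,2^{k+1}\beta)$. Repeating the argument with $(w,\beta/2)$ in place of $(z,\beta)$ completes the induction.

*Step 6: convergence.* Suppose $\|\Phi z^n\|\le R\rho$, and put $\beta=\theta\|\Phi z^n\|$. Since $\Phi$ is $(1+\ell)$-Lipschitz, $B(z^n,2^\nu\beta)\subset Z$. Step 5 gives
$$\|\Phi z^{n+1}\|\le(1-3\theta/4)\|\Phi z^n\|,\qquad\|z^{n+1}-z^n\|\le\|\Phi z^n\|.$$
By induction these inequalities hold for all $n$. So $\{z^n\}$ is a Cauchy sequence, and its limit $z$ is a zero of $\Phi$.

Every zero of $\Phi$ belongs to $Z$. Thus (4.2) with $t=1$ shows that $z$ is the only zero and that
$$\|z^n-z\|\le\kappa R(1-3\theta/4)^n.$$
Lemmas 2.5 and 3.1 and the Lipschitz continuity of $g^{-1}$ give the assertions about $u$.

Finally, halving the error bound takes $O(1/\theta)$ steps. In case (b), $\kappa$ and $\ell$ are bounded independently of $\rho$, and $2^{\nu_0}\le2(1+1/\rho)^{5\kappa\ell}$. This proves the cost estimate. ∎

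**Remark 4.2.** The hypotheses of [6, Theorem 4.1] imply (a). The printed conditions (4.1)–(4.3) there contain misprints, so we use the three inequalities that its proof draws from them. In the notation of [6], put
$$\theta_1=\sqrt{1-2\sigma+\zeta^2},\qquad q_i=\theta_1+\rho_i\beta_{2i-1}+\sqrt{1-2\rho_i\alpha_i+\rho_i^2\beta_{2i}^2}.$$
Those inequalities are $\tau q_1/\delta<1-\theta_1$ and $\tau q_i/\delta<\sigma$ for $i=2,3$. Since $\zeta\ge\sigma$, we have $1-\theta_1\le\sigma$. By the triangle inequality, $x\mapsto x_{i+1}-\rho_iK_i(x)$ is $q_i/\sigma$-Lipschitz. Hence (a) holds.

Condition (a) forces $\rho_iL>1-\delta/\tau$ and, by Lemma 2.7(i), the diagonal $\eta$-monotonicity of every $K_i$. Condition (b) with $\xi=\eta$ requires neither. For smooth data, Lemma 2.7(ii) reduces its monotonicity hypothesis to the strong $\eta$-monotonicity of the single mapping $v\mapsto\bar K(\hat v)$.

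**Corollary 4.3.** *Assume (H), and let $\eta$ be regular. Suppose that $\tau\cos(\pi/m)<\delta$, or that $\eta(u,v)=\nabla f(u)-\nabla f(v)$. Suppose also that every $K_i$ is diagonally $\eta$-monotone. This last condition holds, in particular, if the hypotheses of [6, Theorem 4.1] hold for one choice of parameters. Then there is $\rho_*>0$ such that the conclusions of Theorem 4.1 hold for **all** $\rho_1,\dots,\rho_m>0$ with $\sum_i\rho_i\le\rho_*$.*

**Proof.** The mean $\bar K$ satisfies (2.2) with constants independent of the weights $\lambda_i$. Apply Lemma 2.6 and Theorem 4.1(b) with $\xi=\eta$. The particular case follows from Remark 4.2 and Lemma 2.7(i). ∎

We next compare the system with the single inclusion (2.4). The result is a quantitative analogue of the averaging principle in [11].

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1(b), inclusion (2.4) has a unique solution $v$. The solution $u$ of (2.3) satisfies*
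$$\operatorname{osc}u\le C\rho,\qquad\|u-\hat v\|\le C\sqrt\rho,$$
*where $C$ depends only on the quantities listed in (b) and on the Lipschitz constant of $g^{-1}$.*

**Proof.** Replace every $N_i$ by $\sum_j\lambda_jN_j$. The hypotheses hold with the same constants, so the new system has a unique solution. For this solution $q_i=-\rho\lambda_i\bar K(x)$, and the middle term of (4.3) vanishes by antisymmetry. Its components are therefore equal. Solutions of the new system with equal components are exactly the solutions of (2.4), so $v$ exists and is unique.

Put $w=g(v)$ and $b'=-\bar K(\hat w)\in M(w)$. By (4.5), $\|b'\|\le C$. Let $(x,p)$ correspond to the solution of the original system, and put $X=\|x-\hat w\|$ and $e=\xi(x_m,w)$. By (4.4) and (4.5),
$$\operatorname{osc}x\le C\rho,\qquad\|\rho_i(p_i-b')\|\le C\rho,\qquad\|\eta(x_i,w)-e\|\le\sqrt\rho\,X+C\rho.$$
Moreover, $\sum_i\rho_i(p_i-b')=-\rho[\bar K(x)-\bar K(\hat w)]$. Using $\sum_i\langle\rho_i(p_i-b'),\eta(x_i,w)\rangle\ge0$ and (2.2), we obtain
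$$\alpha\|x_m-w\|^2-C\rho X\le\langle\bar K(x)-\bar K(\hat w),e\rangle\le C(\sqrt\rho\,X+\rho).$$
Hence $X^2\le C(\sqrt\rho\,X+\rho)$, and so $X\le C\sqrt\rho$. Applying $g^{-1}$ finishes the proof. ∎

## 5. Sharpness of the Criteria

In this section $g=I$ and $\rho_1=\dots=\rho_m=h$. Complex Hilbert spaces are regarded as real ones, and $\mathrm i$ is the imaginary unit.

**Theorem 5.1.** *Let $m\ge3$. There are data satisfying (H), with $\eta$ linear, $\tau\cos(\pi/m)=\delta$ and every $K_j$ diagonally $\eta$-monotone, for which (2.3) has no solution for any $h>0$.*

*For each larger ratio $\tau/\delta$, there are such data for which condition (a) holds at $h=1$, but (2.3) has no solution for any sufficiently small $h$.*

**Proof.** For $0<\varphi<\pi/2$, let $\Pi=\{\mu\in\mathbb C:\operatorname{Re}(e^{-\mathrm i\varphi}\mu)>0\}$. Let $H=L^2(\Pi;\mathbb C)$, for planar measure with density $e^{-|\mu|^2}$. Put $\eta(u,v)=e^{\mathrm i\varphi}(u-v)$, so that $\tau=1$ and $\delta=\cos\varphi$.

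Let $M$ be multiplication by $\mu$ on its natural domain. It is $\eta$-monotone by the definition of $\Pi$. It satisfies the range condition because $|1+s\mu|\ge\cos\varphi$ for $s>0$ and $\mu\in\Pi$.

Put $w=e^{2\pi\mathrm i/m}$ and $N_j(u)=e^{\mathrm i\vartheta}u_{j+1}-w^j$, where $w^j$ is a constant function. Each $K_j$ satisfies the inequality in (2.2) with $\alpha=\cos(\vartheta-\varphi)$. If $u$ solves (2.3), then $V=\frac1m\sum_jw^{-j}u_j\in H$ satisfies
$$(\mu-\mu_h)V=1,\qquad\mu_h=\frac{w-1}h-e^{\mathrm i\vartheta}w.$$
This is impossible if $\mu_h\in\Pi$, since $|\mu-\mu_h|^{-2}$ is not integrable near $\mu_h$. Now
$$\operatorname{Re}(e^{-\mathrm i\varphi}\mu_h)=\frac{\cos(2\pi/m-\varphi)-\cos\varphi}{h}-\cos\Big(\vartheta+\frac{2\pi}m-\varphi\Big).$$
For $\varphi=\pi/m$, take $\vartheta=(\pi-\varphi)/2$. The expression equals $\sin(\varphi/2)>0$ for every $h$, and $\alpha=\sin(3\varphi/2)>0$.

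For $\varphi>\pi/m$, take $\vartheta=0$. The expression is positive for small $h$, while at $h=1$ the mappings in (a) are constant. ∎

**Remark 5.2.** Take the same $\eta$ and $M$ with $m=3$, $0<\varphi<\pi/3$ and $N_j(u)=u_{j+1}$. Corollary 4.3 applies. Iterative Algorithm 3.2 of [6], started at the constant function $1$, produces the functions $\big((1-h)/(1+h\mu)\big)^{3n}$. Since $\inf_\Pi|1+h\mu|=\cos\varphi$, this sequence is unbounded whenever $h<1-\cos\varphi$.

We turn to regularity. Let $H=\mathbb R\oplus\ell^2(\mathbb N;\mathbb C)$ and $e=(1,0)$. Fix distinct nonzero integers $k_1,\dots,k_m$ with sum zero, and put
$$c_j=k_j-k_{j+1},\qquad N_j(u)=u_{j+1}-c_je.$$
For these data, condition (a) holds at $h=1$ for every $\eta$ as in (H). The system reads
$$x_j-(1-h)x_{j+1}+hp_j=hc_je,\qquad p_j\in M(x_j).\tag{5.1}$$

**Theorem 5.3.** *Let $m\ge2$.*

*(i) Let $\varpi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\varpi(0)=0$ and $\limsup_{t\to0}\varpi(t)/\sqrt t>0$. For every $\epsilon_0\in(0,1)$, there are a kernel $\eta(u,v)=\psi(u)-\psi(v)$ and a constant $C'$ with*
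$$\|\psi'(u)-I\|\le\epsilon_0,\qquad\|\psi'(u)-\psi'(v)\|\le C'\varpi(\|u-v\|),$$
*and a maximal $\eta$-monotone $M$, such that (5.1) has no solution along a sequence $h=h_n\to0$.*

*(ii) There is $C=C(m)$ with the following property. For every small $h$, there are a kernel with $\|\eta(u,v)-(u-v)\|\le C\sqrt h\,\|u-v\|$ and a maximal $\eta$-monotone $M$ with $0\in M(0)$, such that (5.1) has no solution.*

By (i), $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$, however close $\tau/\delta$ is to $1$. By (ii), with $\xi(u,v)=u-v$ and $a=b=0$, the lower bound for $\rho$ in (4.1) has the correct order in $\varepsilon$.

**Proof.** Below, $C$ depends only on $m$, the integers $k_j$ and a fixed cutoff function. For (i), choose $h_n$ with $h_{n+1}\le h_n^3$ and $\inf_n\varpi(h_n)/\sqrt{h_n}>0$, taking $h_1$ as small as needed. For (ii), carry out the same construction with the single scale $h_1=h$.

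*Step 1: a monotone graph.* For small $h$, let $t_j=t_j(h)$ solve the diagonally dominant system
$$(1+h^{1/8})t_j-(1-h)t_{j+1}=hc_j.$$
Summation gives $\sum_jt_j=0$. The mapping $(t_j)\mapsto(t_j-t_{j+1})$ is invertible on vectors with sum zero, so $t_j/h\to k_j$ as $h\to0$. We may assume $|t_j/h-k_j|\le1/8$. With $s_j=h^{-7/8}t_j$, we have
$$t_j-(1-h)t_{j+1}+hs_j=hc_j.\tag{5.2}$$
Put $\beta_1=\mathrm i/\sqrt h$, $\beta_2=-\mathrm i/\sqrt h$, and $\beta_j=0$ for $3\le j\le m$. Define
$$\Gamma_j(h)=\Big\{\big((t_j,y),(s,\beta_jy)\big):\ \|y\|\le h^{7/8},\ |s-s_j|\le h^{1/8}/8\Big\}\subset H\times H.$$

The union of $\{(0,0)\}$ and all the sets $\Gamma_j(h_n)$ is monotone. Within one piece, the monotonicity product is zero. For points in different pieces, let $h$ be the larger scale involved. For each of the two points, both $t/h$ and $s/h^{1/8}$ lie within $1/4$ of one integer. This integer is $k_j$ on $\Gamma_j(h)$, and $0$ at smaller scales and at the origin. The two integers differ, so the product is at least
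$$\tfrac14h^{9/8}-(2h^{7/8})(2h^{3/8})=\tfrac14h^{9/8}-4h^{5/4}\ge0.$$
Let $B$ be a maximal monotone extension of this union. By Minty's theorem [17], each $(I+sB)^{-1}$, $s>0$, is nonexpansive and defined on all of $H$.

*Step 2: the kernel.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac1{16},\frac1{16}]$ and vanishes outside $(-\frac18,\frac18)$. Let $U$ be the right shift on $\ell^2$ and $f_1$ the first unit vector. Following the idea of Kakutani's example [18], put
$$Q(y)=-\chi(\|y\|^2)Uy-\chi(2\|y\|^2)f_1.$$
Then
$$y+Q(y)\ne0\qquad\text{for all }y\in\ell^2.\tag{5.3}$$
Indeed, suppose $y+Q(y)=0$. If $\chi(2\|y\|^2)>0$, then $\chi(\|y\|^2)=1$, and $y$ is a nonzero constant sequence, which is impossible. Otherwise $y=\chi(\|y\|^2)Uy$, which forces $y=0$ and contradicts $\chi(0)=1$.

Define
$$\gamma_h=\frac{1+h-(1-h)^m}{\mathrm i\sqrt h\,(1-\mathrm i\sqrt h)},\qquad P_h(t,y)=\Big(0,\ \gamma_h\,h\,\chi\Big(\frac{t-t_1(h)}h\Big)Q\Big(\frac yh\Big)\Big).$$
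Since $|\gamma_h|\le(m+1)\sqrt h$, we have the uniform bounds
$$\|P_h\|\le Ch^{3/2},\qquad\|P_h'\|\le Ch^{1/2},\qquad\|P_h''\|\le Ch^{-1/2}.$$
The support of $P_h$ lies in $|t/h-k_1|\le1/4$, so the $P_{h_n}$ have disjoint supports. Thus $P=\sum_nP_{h_n}$ is of class $C^1$, with $P(0)=0$ and $\|P'\|\le C\sqrt{h_1}$. Moreover,
$$\|P'(u)-P'(v)\|\le C\sup_n\sqrt{h_n}\,\min\{1,\|u-v\|/h_n\}.$$
In case (i), the right side is at most $C'\varpi(\|u-v\|)$, because $\varpi(h)\min\{1,t/h\}\le\varpi(t)$.

Set $\psi=I+P$, $\eta(u,v)=\psi(u)-\psi(v)$ and $M=B\circ\psi$. Then $M$ is $\eta$-monotone and $0\in M(0)$. The inclusion $z\in x+sM(x)$ is equivalent to
$$x=(I+sB)^{-1}(z+P(x))-P(x).$$
For small $h_1$ the right side is a contraction in $x$. So $M$ is maximal $\eta$-monotone.

*Step 3: location of a solution.* Suppose $(x,p)$ satisfies (5.1) with $h=h_n$. For small $h_1$, Lemma 2.6(i) applies to $\eta$ with $\delta\ge1/2$ and a constant $c>0$ depending only on $m$. Pair (5.1) with $\psi(x_j)$ and sum. Since $\langle p_j,\psi(x_j)\rangle\ge0$ and $\sum_jc_j=0$,
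$$(1-h)c\,(\operatorname{osc}x)^2+h\delta\|x\|^2\le Ch\operatorname{osc}x.$$
Hence $\operatorname{osc}x\le Ch$ and $\|x\|\le C\sqrt h$. The terms of $P$ with scale larger than $h$ are supported in $|t|\ge\frac34h^{1/3}$, so they vanish at every $x_j$. Therefore $\|P(x_j)\|\le Ch^{3/2}$.

Put $d_j=x_j-t_je$ and $r_j=d_j-(1-h)d_{j+1}$. By (5.1) and (5.2), $r_j=-h(p_j-s_je)$. Since $s_je\in B(t_je)$, monotonicity of $B$ gives $\langle r_j,d_j+P(x_j)\rangle\le0$. Summing the identities $(1-h)^2\|d_{j+1}\|^2=\|d_j-r_j\|^2$, we obtain
$$\sum_j\|r_j\|^2+(2h-h^2)\sum_j\|d_j\|^2=2\sum_j\langle r_j,d_j\rangle\le Ch^{3/2}\sum_j\|r_j\|.$$
Thus $\|r_j\|\le Ch^{3/2}$, $\|d_j\|\le Ch$ and $\|p_j-s_je\|\le C\sqrt h$. In particular,
$$\big\|\psi(x_j)+\sqrt h\,p_j-(t_j+\sqrt h\,s_j)e\big\|\le Ch.$$
By monotonicity, the mapping $(w,p)\mapsto w+\sqrt h\,p$ is injective on the graph of $B$. The image of $\Gamma_j(h)$ contains the ball of radius $\min\{h^{5/8}/8,\,h^{7/8}\}$ about $(t_j+\sqrt h\,s_j)e$. For small $h_1$ this radius exceeds $Ch$. Consequently,
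$$(\psi(x_j),p_j)\in\Gamma_j(h),\qquad j=1,\dots,m.$$

*Step 4: the contradiction.* The first component of $P$ is zero, so $x_j=(t_j,y_j)$ for some $y_j\in\ell^2$. Then $P(x_j)=0$ for $j\ne1$, and $P(x_1)=(0,\gamma_hhQ(y_1/h))$. The $\ell^2$-components of (5.1) give
$$(1+\mathrm i\sqrt h)y_1+\mathrm i\sqrt h\,\gamma_hhQ(y_1/h)=(1-h)y_2,\qquad(1-\mathrm i\sqrt h)y_2=(1-h)^{m-1}y_1.$$
Eliminating $y_2$ and using the definition of $\gamma_h$, we get
$$\big(1+h-(1-h)^m\big)\big[y_1/h+Q(y_1/h)\big]=0.$$
This contradicts (5.3). ∎
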